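# Lower Bounds on the Number of Candidate Planes in Arbitrary-Norm Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $m$ labeled points in $R^n$, Mangasarian showed that a plane minimizing the sum of 1-norm distances of misclassified points is the best of $2n$ planes obtained by linear programming. We ask how far this can be improved or extended, for data that no plane separates. Two counts are considered. The first is the number of candidate planes that must be read from convex programs, of any size, that depend continuously on the data. The second is the number of limiting normals that any deterministic algorithm must produce under vanishing perturbations of some data set.

For the 1-norm, $m\ge4n$ and any approximation ratio strictly between 1 and 2, both counts equal $2n$. For every $p$-norm with $1<p\le\infty$, both are $(1+o(1))mn$ if $n\ll m\le2^{o(n)}$ and the ratio exceeds 1 by a sufficiently small amount. Allowing any constant ratio saves at most a factor $O(\log^4m)$, provided $m\ge4n$ and $n$ exceeds a suitable multiple of $\log^3m$. For an arbitrary norm and sufficiently many points, the first count equals the least number of vertices of a polytope that approximates the unit ball within the ratio. The bounds concern numbers of planes rather than running time, and use no complexity assumption.

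## 1 Introduction

When no plane separates two finite point sets $\mathcal A$ and $\mathcal B$ in $R^n$, one must decide which plane fails least. Mangasarian [13] proposed minimizing the sum of the distances, in a given norm, from the misclassified points to the plane $w'x=\gamma$. If the points are the rows of the matrices $D=(A,B)$, his distance formula gives the problem

$$E(D):=\min\{f_D(w,\gamma)\mid \|w\|'=1\},\qquad f_D(w,\gamma):=\|(-Aw+e\gamma)_+\|_1+\|(Bw-e\gamma)_+\|_1, \tag{1}$$

where $\|\cdot\|'$ is the dual norm. The constraint is not convex. For the 1-norm he solved one linear program on each of the $2n$ facets of the cube and kept the best plane. He also observed that surrogate formulations, such as [2], keep running into the useless solution $w=0$. Heuristics for general $p$-norms are given in [11].

The normalizations in the $2n$ programs ignore the data. Could programs adapted to the data, perhaps nonlinear or very large, manage with fewer planes? Could a comparable number of planes serve for another $p$-norm? We answer both questions in the negative.

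Section 2 defines the two counts, the second of which places no restriction on the algorithm. It also shows that $mn+1$ planes suffice for any ratio above 1, simply because the data consist of $mn$ real numbers. Section 3 treats an arbitrary norm (Theorem 3.1) and proves that $2n$ is optimal for the 1-norm (Theorem 3.3). Our main results are in Section 4. For every other $p$-norm, in the ranges of $m$ and $n$ stated there, the bound $mn+1$ is asymptotically exact at high accuracy (Theorem 4.2). It remains correct up to logarithms at every constant ratio (Theorem 4.3).

We know of no earlier bounds on these counts for (1). When $\mathcal A$ is a single point, (1) amounts to maximizing a norm over a polytope, which is NP-hard for finite integer dual exponents [14]. Polyhedral approximation of the unit ball is a standard tool for that problem. The unconditional lower bounds of [5] concern algorithms that see the feasible set only through an oracle, whereas here all the data are visible.

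Counting unavoidable discontinuities goes back to Smale [16], and fixed point arguments for nearest and farthest point maps are classical [12]. Our second count is a deterministic relative of list replicability [7, 8], where topological arguments are also used. The closest results there give list sizes of order $n$ for separable data with a margin [3, 4]. Our bounds instead reach the dimension of the data.

We now fix notation. A prime denotes transposition, $e$ is a vector of ones, $e^i$ is a coordinate vector, and $x_+$ is the componentwise positive part. Logarithms have base 2. We put

$$K:=\{x\mid\|x\|\le1\},\qquad S:=\{w\mid\|w\|'=1\},\qquad h_D(w):=\min_\gamma f_D(w,\gamma).$$

Both classes are nonempty, repeated points are allowed, and $m$ is the *total* number of points. The functions $h_D(w)$ and $E(D)=\min_S h_D$ are continuous. The set $\mathcal D_m$ of data with $E(D)>0$ is a disjoint union of open subsets of $R^{mn}$, one for each choice of class sizes. We shall often use

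$$\mathcal A=\{0\}\quad\Longrightarrow\quad h_D(w)=\max_{b\in\mathcal B}\,(b'w)_+. \tag{2}$$

Indeed $\gamma_++(b'w-\gamma)_+\ge(b'w)_+$, and the value in (2) is attained by setting $\gamma$ equal to it.

Kakutani's theorem [10] states that a set-valued map of a nonempty compact convex subset of a Euclidean space into itself has a fixed point if its graph is closed and its values are nonempty and convex. We also use a fact from dimension theory [9]. Every open cover of an open subset of $R^N$ has a subordinate countable, locally finite partition of unity with at most $N+1$ functions nonzero at each point.

## 2 Counting Candidate Planes

**Definition 2.1 Convex Scheme.** *A $k$-plane convex scheme consists of:*

- *a locally bounded set-valued map $Z$ from $\mathcal D_m$ to some $R^N$, with closed graph and nonempty convex values;*
- *continuous maps $(w_j,\gamma_j):\mathcal D_m\times R^N\to R^{n+1}$, $j=1,\dots,k$.*

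*It has ratio $\rho$ if, for every $D$ and every $z\in Z(D)$, some $j$ satisfies*

$$w_j\ne0,\qquad f_D(w_j,\gamma_j)\le\rho E(D)\|w_j\|'.$$

*The least such $k$ is denoted by $\kappa(m,\rho)$.*

For example, let $Z(D)$ be the set of minimizers, over a fixed closed convex set, of a function continuous in $(D,z)$ and convex in $z$. This qualifies whenever the minimizers exist and are locally bounded. Several programs are combined by taking the product of their solution sets. There is no limit on their size or on the effort spent in forming them.

A scheme must succeed whichever optimal solution is returned. An algorithm might instead exploit tie-breaking, for instance by merging the $2n$ linear programs into one [1] and demanding a vertex solution. The next definition covers this and every other deterministic method.

**Definition 2.2 Multiplicity of a Rule.** *A rule of ratio $\rho$ is any map $w:\mathcal D_m\to S$ with $h_D(w(D))\le\rho E(D)$. A limit normal at $D$ is a limit of $w(D^i)$ along some sequence $D^i\to D$. The multiplicity of the rule is the supremum over $D$ of the number of limit normals at $D$. The least multiplicity of a rule of ratio $\rho$ is denoted by $\mu(m,\rho)$.*

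Both counts are nonincreasing in $\rho$. A one-dimensional example shows what they measure.

**Example 2.3** Let $\mathcal A=\{0\}$ and $\mathcal B=\{a,-b\}$ with $a,b>0$, so that $h_D(1)=a$ and $h_D(-1)=b$. A rule of ratio $\rho$ returns $1$ when $b>\rho a$ and $-1$ when $a>\rho b$. Somewhere between, both are limit normals. A single continuous candidate would have to pass through $w=0$.

Let $\tau(\rho)$ be the least number of points of $K$ whose convex hull contains $K/\rho$. For points $v_j$, this containment means that

$$\max_j v_j'w\ge1/\rho\quad\text{for all }w\in S. \tag{3}$$

**Theorem 2.4 Upper Bounds.** *For every norm:*

*(a) $\kappa(m,\rho)\le\tau(\rho)$ for $\rho\ge1$.*

*(b) $\kappa(m,\rho)\le mn+1$ for $\rho>1$.*

*(c) $\mu(m,\sigma)\le\kappa(m,\rho)$ for $\sigma>\rho\ge1$.*

**Proof** (a) Take a shortest list in $K$ satisfying (3). For each $j$, minimize $f_D$ subject to $v_j'w=1$. The solutions are locally bounded because $f_D\ge E(D)\|w\|'$ and both classes are nonempty. By (3), a solution of (1) can be rescaled to show that one of these linear programs has value at most $\rho E(D)$. Every solution of that program has $\|w\|'\ge1$, and hence ratio at most $\rho$.

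(b) The open sets $\{D\mid f_D(w,\gamma)<\rho E(D)\}$, for $w\in S$ and $\gamma\in R$, cover $\mathcal D_m$. Take a subordinate locally finite partition of unity $\psi_1,\psi_2,\dots$ with at most $mn+1$ functions nonzero at each point. Let $(w^\alpha,\gamma^\alpha)$ be the plane belonging to $\psi_\alpha$. Following a standard device of Milnor, sort the values at $D$ as $\psi_{[1]}\ge\psi_{[2]}\ge\cdots$ and put

$$(w_j,\gamma_j):=(\psi_{[j]}-\psi_{[j+1]})\,(w^\alpha,\gamma^\alpha),\qquad j=1,\dots,mn+1,$$

where $\alpha$ is the least index among those of the $j$ largest values. Wherever the scalar factor is positive, $\alpha$ is well defined and locally constant, and the plane has ratio below $\rho$. Where the factor vanishes, continuity follows from local finiteness. The factors sum to $\psi_{[1]}>0$. These maps form a scheme with $Z(D)=\{0\}$.

(c) Take a $k$-plane scheme of ratio $\rho$ and define

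$$g_j(D,z):=\sigma E(D)\|w_j\|'-f_D(w_j,\gamma_j).$$

The open set $U:=\{(D,z)\mid\max_jg_j>0\}$ contains the graph of $Z$. We use Cellina's argument [6] to find a continuous function whose graph lies in $U$.

For each $D$ choose $z_D\in Z(D)$, a convex open set $Z_D^+\supset Z(D)$, and a radius $r_D>0$ such that

$$Z(X)\subset Z_D^+\quad\text{and}\quad\{X\}\times Z_D^+\subset U$$

for all $X$ within distance $r_D$ of $D$. This is possible since $Z$ is locally bounded with closed graph. Let $\psi_D$ be a locally finite partition of unity subordinate to the open balls of radius $r_D/2$, and put $z(X):=\sum_D\psi_D(X)z_D$. Among the indices active at $X$, take $D$ with the largest $r_D$. Every active index is within $r_D$ of this $D$. Hence $z(X)\in Z_D^+$ and $(X,z(X))\in U$.

Let the rule return $w_j/\|w_j\|'$ for an index $j$ maximizing $g_j(D,z(D))$. Since $g_j>0$, the rule is defined and has ratio $\sigma$. If index $j$ is used along a sequence tending to $D$, it is also maximizing at $D$, so $w_j(D,z(D))\neq0$. The corresponding normals converge to the normalization of this vector. Thus there are at most $k$ limit normals. $\diamondsuit$

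The scheme in (b) is not claimed to be efficient. By (c), it suffices to prove lower bounds for rules:

$$\mu(m,\sigma)>k\text{ for some }\sigma>\rho\quad\Longrightarrow\quad\mu(m,\rho)>k\ \text{ and }\ \kappa(m,\rho)>k. \tag{4}$$

The next lemma lets us construct data as though the limit normals at those data were known in advance.

**Lemma 2.5 Fixed Point.** *Let $\Lambda$ be a compact convex subset of a Euclidean space, and let $\phi:S\to\Lambda$ and $D:\Lambda\to\mathcal D_m$ be continuous. If $\mu(m,\sigma)\le k$, there is a point*

$$\lambda=\sum_{j=1}^k\theta_j\phi(w_j),\qquad w_j\in S,\quad\theta_j\ge0,\quad\sum_j\theta_j=1, \tag{5}$$

*such that $h_{D(\lambda)}(w_j)\le\sigma E(D(\lambda))$ for every $j$.*

**Proof** Let $W(D)$ be the set of limit normals of a rule with ratio $\sigma$ and multiplicity at most $k$. The graph of $W$ is the closure of the graph of the rule. It is therefore closed, and each $w\in W(D)$ satisfies $h_D(w)\le\sigma E(D)$. Since $S$ is compact, the map $\lambda\mapsto\operatorname{conv}\phi(W(D(\lambda)))$ also has closed graph. Kakutani's theorem gives a fixed point, which has the form (5) with all $w_j\in W(D(\lambda))$. $\diamondsuit$

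## 3 Arbitrary Norms and the 1-Norm

We first show that, given enough points, adapting the programs to the data saves nothing.

**Theorem 3.1 Arbitrary Norm.** *For every norm and every $\rho\ge1$,*

$$\min\{\tau(\rho),\,m-n-1\}\le\kappa(m,\rho)\le\tau(\rho). \tag{6}$$

*Moreover, for each integer $k<\tau(\rho)$ we have $\mu(m,\rho)>k$ for all sufficiently large $m$.*

**Proof** Fix $1\le k<\tau(\rho)$. By (3) and compactness,

$$r:=\max_{v\in K^k}\ \min_{u\in S}\ \max_j\,(v_j'u)_+<1/\rho.$$

Choose $\delta>0$ with $\rho(r+\delta)<1-2\delta$. Throughout the proof $\mathcal A=\{0\}$. We bring the number of points up to $m$ by adding to $\mathcal B$ at least $n+1$ fixed points of norm at most $\delta$, with $0$ interior to their convex hull. By (2), the data then lie in $\mathcal D_m$.

Suppose that $k\le m-n-2$ and take a $k$-plane scheme. For $v\in K^k$, let $D(v)$ have $v_1,\dots,v_k$ as the remaining points of $\mathcal B$. Let $Z_0$ be a closed ball containing every $Z(D(v))$. Apply Kakutani's theorem on $K^k\times Z_0$ to

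$$(v,z)\mapsto\Big(\prod_{j=1}^k\arg\max_{y\in K}w_j(D(v),z)'y\Big)\times Z(D(v)).$$

At a fixed point, $z\in Z(D(v))$ and every candidate satisfies $f_{D(v)}(w_j,\gamma_j)\ge v_j'w_j=\|w_j\|'$. However, $E(D(v))\le r+\delta<1/\rho$. The scheme therefore does not have ratio $\rho$. Together with Theorem 2.4(a), this proves (6).

For the last assertion, the open sets $\{w\in S\mid y'w>1-\delta\}$, $y\in K$, cover $S$. A partition of unity gives a continuous $y:S\to K$ with $y(w)'w>1-\delta$. Cover $K$ by open balls of radius $\delta$ with centers $c_1,\dots,c_V$. Let $\phi(w)$ be the vector of values at $y(w)$ of a subordinate partition of unity, and let $\Lambda$ be the unit simplex in $R^V$. For $m\ge V+n+2$, let the remaining points of $\mathcal B$ in $D(\lambda)$ be $\min\{1,V\lambda_\alpha\}c_\alpha$.

If $\lambda$ has the form (5), each $c_\alpha$ with $\lambda_\alpha>0$ is within $\delta$ of some $y(w_j)$. Hence $E(D(\lambda))\le r+\delta$. Some $\lambda_\alpha$ is at least $1/V$, and for a corresponding $j$,

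$$h_{D(\lambda)}(w_j)\ge c_\alpha'w_j\ge1-2\delta>\rho E(D(\lambda)).$$

Lemma 2.5 now gives $\mu(m,\rho)>k$. $\diamondsuit$

We always have $\tau(\rho)\ge n+1$, and $\tau(1)$ is the number of extreme points of $K$. This gives the following.

**Corollary 3.2 Surrogates and Exact Formulations.** *For any norm and $m\ge2n+2$, no convex scheme with at most $n$ planes has a finite ratio. Convex schemes with a number of planes independent of $m$ solve (1) exactly if and only if $K$ is a polytope. The least such number is the number of vertices of $K$.*

For the 1-norm a small example settles both counts.

**Theorem 3.3 Optimality of $2n$.** *For the 1-norm and $m\ge4n$, we have $\kappa(m,\rho)=2n$ for $1\le\rho<2$, and $\mu(m,\rho)=2n$ for $1<\rho<2$.*

**Proof** The upper bounds follow from Theorem 2.4. By (4), it remains to prove $\mu(m,\sigma)\ge2n$ for $1<\sigma<2$.

Let $c_1,\dots,c_{2n}$ be the vectors $\pm e^i$. Put $\Lambda:=[0,1]^{2n}$, $C:=2n/(2-\sigma)$ and

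$$\phi_\alpha(w):=(2c_\alpha'w-\|w\|_1)_+.$$

At most one component of $\phi(w)$ is nonzero. Let $\mathcal A$ consist of $m-2n$ copies of $0$, and let $\mathcal B$ consist of the points $(1+C\lambda_\alpha)c_\alpha$. Since $\mathcal A$ has at least as many points as $\mathcal B$, the choice $\gamma=0$ is optimal. Thus

$$h_{D(\lambda)}(w)=\sum_\alpha(1+C\lambda_\alpha)(c_\alpha'w)_+\ge\|w\|_1.$$

Suppose that $\mu(m,\sigma)\le2n-1$ and apply Lemma 2.5. Some component of $\lambda$ is zero, so $E(D(\lambda))=1$. Choose $j$ with $\theta_j\ge1/(2n)$ and $\alpha$ with $c_\alpha'w_j=1$. From $\|w_j\|_1\le h_{D(\lambda)}(w_j)\le\sigma$ we get $\phi_\alpha(w_j)\ge2-\sigma$. Hence $C\lambda_\alpha\ge1$ and $h_{D(\lambda)}(w_j)\ge2>\sigma$, a contradiction. $\diamondsuit$

## 4 The $p$-Norm for $p>1$

The proof of (6) spends one data point on each candidate. To approach $mn$, each point must defeat about $n$ candidates. We first restate Lemma 2.5 in terms of linear inequalities.

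**Lemma 4.1 Moving Polytopes.** *Let $\Lambda$ and $\phi$ be as in Lemma 2.5, and let $\rho\ge1$. Let $P(\lambda)\subset R^n$ be a bounded set containing $0$, defined by at most $m-1$ linear inequalities whose coefficients are continuous on $\Lambda$. Suppose that for every representation (5):*

*(i) $P(\lambda)$ contains a point $u$ with $\|u\|'\ge\rho$;*

*(ii) some $w_j$ lies outside $P(\lambda)$.*

*Then $\mu(m,\rho)>k$ and $\kappa(m,\rho)>k$.*

**Proof** Repeating inequalities if necessary, write them as $c_i(\lambda)'w\le\beta_i(\lambda)$, $i=1,\dots,m-1$. Choose $\bar\beta>0$ such that $0\le\beta_i\le\bar\beta$ on $\Lambda$. By (ii), the function

$$\max_{i,j}\,\big(c_i(\lambda)'w_j-\beta_i(\lambda)\big)$$

is positive on the compact set of choices of $\theta,w_1,\dots,w_k$ in (5). It is continuous, so it everywhere exceeds some $\epsilon>0$.

Let $D(\lambda)$ have $\mathcal A=\{0\}$ and the points $c_i/(\beta_i+\epsilon)$ in $\mathcal B$. Since $P(\lambda)$ is bounded, each $w\neq0$ has $c_i'w>0$ for some $i$. Hence $D(\lambda)\in\mathcal D_m$ by (2). For every representation (5), formula (2) gives

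$$\max_jh_{D(\lambda)}(w_j)>1,\qquad h_{D(\lambda)}(u)\le\bar\beta/(\bar\beta+\epsilon).$$

Thus $\sigma E(D(\lambda))\le1$ for $\sigma:=\rho(\bar\beta+\epsilon)/\bar\beta>\rho$. Lemma 2.5 gives $\mu(m,\sigma)>k$, and (4) completes the proof. $\diamondsuit$

For the rest of this section $\|\cdot\|$ is the $p$-norm with $1<p\le\infty$. Its dual is the $q$-norm with $1\le q<\infty$.

**Theorem 4.2 High Accuracy.** *Let $1<p\le\infty$ and $2n+3\le m\le2^{n-2}$. There is $\rho_0>1$, depending on $m$, $n$ and $p$, such that for $1<\rho\le\rho_0$ both $\kappa(m,\rho)$ and $\mu(m,\rho)$ lie between*

$$(m-2n-1)(n-\lceil\log m\rceil)\qquad\text{and}\qquad mn+1.$$

*For these ratios, both are therefore $(1+o(1))mn$ when $m/n\to\infty$ and $(\log m)/n\to0$.*

**Proof** The upper bound follows from Theorem 2.4. For the lower bound put

$$M:=m-2n-1,\qquad d:=\lceil\log M\rceil,\qquad N:=n-d,\qquad V:=MN.$$

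Then $d\ge1$ and $N\ge2$. Let $Q$ be the polytope of points $(x,z)\in R^d\times R^N$ satisfying

$$-e\le x\le e,\qquad\sum_{l=1}^d2^{l-1}\,\frac{x_l+1}{2}\le M-1,\qquad z\ge-e,\qquad e'z\le1. \tag{7}$$

It contains $0$ because $M\ge2^{d-1}+1$. Exactly $M$ sign vectors $x=s$ satisfy (7). Call them admissible.

The vertices of the simplex in $z$ are $-e$ and $v^i:=(N+1)e^i-e$, $i=1,\dots,N$. The $v^i$ are the only maximizers of $\|z\|_q$ on this simplex. For $q>1$ this follows from strict convexity and $N^q+N-1>N$. For $q=1$, a point with a nonnegative component satisfies

$$\|z\|_1=e'z+2\|(-z)_+\|_1\le2N-1,$$

with equality only at the $v^i$. Every other point has norm at most $N<2N-1$. Consequently the maximum $\Delta$ of the $q$-norm on $Q$ is attained exactly at the $V$ points $u_{s,i}:=(s,v^i)$ with $s$ admissible.

The affine functions $\zeta_i(z):=(z_i+1)/(N+1)$ are nonnegative on $Q$. The function $\zeta_i$ equals 1 at $v^i$ and 0 at the other vertices. Let $\Lambda:=\{\lambda\in R^V\mid\lambda\ge0,\ e'\lambda\le1\}$. Obtain $Q(\lambda)$ from $Q$ by adding one inequality for each admissible $s$:

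$$s'x+\sum_{i=1}^N\lambda_{s,i}\,\zeta_i(z)\le d. \tag{8}$$

The origin satisfies (8). The total number of inequalities is $2d+N+2+M\le m-1$. Distinct sign vectors have scalar product at most $d-2$, so

$$\lambda_{s,i}=0\quad\Longrightarrow\quad u_{s,i}\in Q(\lambda). \tag{9}$$

Choose $\delta>0$ so that the $q$-norm balls of radius $2\delta$ about the $u_{s,i}$ are disjoint, and so that

$$s'x+\zeta_i(z)/V>d\quad\text{whenever}\quad\|(x,z)-u_{s,i}\|_q\le\delta. \tag{10}$$

By compactness there is $\rho_0>1$ such that every point of $Q$ with norm at least $\Delta/\rho_0$ is within $\delta$ of some $u_{s,i}$. Define

$$P(\lambda):=\frac{\rho_0}{\Delta}\,Q(\lambda),\qquad\phi_{s,i}(w):=\min\Big\{1,\Big(2-\frac1\delta\Big\|\frac{\Delta}{\rho_0}w-u_{s,i}\Big\|_q\Big)_+\Big\}.$$

At most one component of $\phi(w)$ is nonzero, so $\phi$ maps $S$ into $\Lambda$.

We apply Lemma 4.1 with $k=V-1$ and ratio $\rho_0$. A point $\lambda$ of the form (5) has a zero component, so (9) gives (i). For (ii), take $j$ with $\theta_j\ge1/V$ and suppose that $w_j\in P(\lambda)$. Then $\Delta w_j/\rho_0$ belongs to $Q(\lambda)$ and is within $\delta$ of some $u_{s,i}$. Hence $\phi_{s,i}(w_j)=1$ and $\lambda_{s,i}\ge1/V$. By (10), this point violates (8), a contradiction. Both counts are therefore at least $V$ at $\rho_0$, and also at every smaller ratio. $\diamondsuit$

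This construction uses small differences between nearly optimal planes. The next theorem shows that almost the same bound holds when large differences are tolerated.

**Theorem 4.3 Large Ratios.** *For each $1<p\le\infty$ there is a constant $a$ with the following property. If $\rho\ge1$, $m\ge4n$ and $n\ge(2\rho)^a\log^3m$, then both $\kappa(m,\rho)$ and $\mu(m,\rho)$ are at least*

$$\frac{mn}{(2\rho)^a\log^4m}.$$

**Proof** We construct a polytope in which every unit vector has substantial mass on a small set of coordinates. These sets are distributed among the available inequalities, each of which can restrict many sets at once.

Put $s:=q$ if $q>1$, and $s:=2$ if $q=1$. Define

$$\delta:=\tfrac12\rho^{-s},\qquad\eta:=\tfrac12\delta^{1/(s-1)},\qquad L:=\lceil4\delta^{-1}\log m\rceil,\qquad t:=\lfloor L/\eta\rfloor.$$

Let $N$ be the largest power of 2 not exceeding $n/L$, and put

$$M:=m-2n-1,\qquad d:=\lceil(t+1)\log m\rceil,\qquad g:=\frac{\delta\eta N}{8},\qquad k:=\Big\lfloor\frac{gM}{8dt}\Big\rfloor.$$

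With implied constants depending only on $p$,

$$L,\ t\le(2\rho)^{O(1)}\log m,\qquad d\le(2\rho)^{O(1)}\log^2m,\qquad g\ge\frac{n}{(2\rho)^{O(1)}\log m},\qquad M\ge\frac m4.$$

For sufficiently large $a$, it follows that $N\ge1$, that $g\ge2d$, and that $gM/(8dt)$ is at least the claimed bound. It suffices to show that both counts exceed $k$. We may assume $k\ge1$.

*The fixed inequalities.* Let $z=(z^1,\dots,z^L)$ have $L$ blocks of length $N$. Define an invertible linear map $T$ on $R^{LN}$ by

$$Tz:=\rho L^{-1/q}z\quad(q>1),\qquad Tz:=\frac{\rho}{LN}(Hz^1,\dots,Hz^L)\quad(q=1),$$

where $H$ is a Hadamard matrix of order $N$. In both cases

$$\|Tz\|_q\le\rho L^{-1/s}\|z\|_s,\qquad\|Tz\|_q=\rho\ \text{ if each block is a coordinate vector}. \tag{11}$$

For $q=1$, the inequality follows from $\|Hz^l\|_1\le N\|z^l\|_2$ and the Cauchy-Schwarz inequality. Let

$$Q:=\{(Tz,0)\in R^n\mid z\ge0,\ e'z^l\le1,\ l=1,\dots,L\}.$$

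Regarding $z$ as a linear function of $w$, we can describe $Q$ by $LN+L+2(n-LN)\le2n$ inequalities.

*The map $\phi$.* Let $w\in S\cap Q$. By (11), $\sum_\nu z_\nu^s\ge2\delta L$. Components not exceeding $2\eta$ contribute at most $(2\eta)^{s-1}L=\delta L$ to this sum. All components lie in $[0,1]$ and $e'z\le L$. Hence for every $\xi\in[\eta,2\eta]$ the set $J_\xi(w):=\{\nu\mid z_\nu>\xi\}$ satisfies

$$1\le|J_\xi(w)|\le t,\qquad\sum_{\nu\in J_\xi(w)}z_\nu\ge\delta L. \tag{12}$$

Let $\mathcal J$ be the family of nonempty sets of at most $t$ coordinates of $z$, so that $|\mathcal J|\le n^t$. Let $\Lambda$ be the simplex of probability vectors on $\mathcal J$. Define $\phi(w)$ as the distribution of $J_\xi(w)$ when $\xi$ is uniform on $[\eta,2\eta]$.

This map is continuous, since each $\eta\phi_J(w)$ is the length of an interval whose endpoints depend continuously on $z$. The sets $J_\xi(w)$ are nested, so $\phi(w)$ has at most $t$ nonzero components. Extend $\phi$ continuously from $S\cap Q$ to $S$ by Tietze's theorem, followed by projection onto $\Lambda$.

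*Assigning sets to inequalities.* We claim that there are nonempty sets $\Gamma(J)\subset\{1,\dots,M\}$, each of size at most $d$, such that

$$\Big|\bigcup_{J\in\mathcal F}\Gamma(J)\Big|\ge\min\{|\mathcal F|,M/4\}\quad\text{for all }\mathcal F\subset\mathcal J. \tag{13}$$

This is the usual random expander argument [15]. Choose $d$ independent uniform indices for each $J$. For $1\le r\le M/4$, the probability that some $r$ members of $\mathcal J$ together use at most $r$ indices is at most $(n^tM4^{-d})^r\le4^{-r}$. These probabilities sum to less than 1. Thus, for some choice, every nonempty family of size at most $M/4$ uses more indices than it has members. This implies (13).

*The moving inequalities.* Write $J\sim i$ when $i\in\Gamma(J)$, and let $\chi_J$ be the indicator vector of $J$. For $i=1,\dots,M$ put

$$\ell_i(\lambda):=\frac1M+\sum_{J\sim i}\lambda_J,\qquad b_i(\lambda):=\min\Big\{e,\ \frac{g}{\ell_i(\lambda)}\sum_{J\sim i}\lambda_J\chi_J\Big\},$$

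where the minimum is componentwise. Define

$$P(\lambda):=\{w\in Q\mid b_i(\lambda)'z\le\delta L/2,\ i=1,\dots,M\}.$$

This bounded set contains $0$ and is described by at most $m-1$ inequalities with continuous coefficients. We verify the two conditions of Lemma 4.1.

*Condition (i).* Choose each block of $z$ independently and uniformly among the coordinate vectors. We have $0\le b_i\le e$ and $e'b_i\le gt$. Thus $X:=b_i'z$ is a sum of independent variables in $[0,1]$, with mean at most $gt/N\le\delta L/8$. Since $2^x\le1+x$ on $[0,1]$, the mean of $2^X$ is at most $\exp(\delta L/8)\le2^{\delta L/4}$. Markov's inequality gives

$$\Pr\{X>\delta L/2\}\le2^{-\delta L/4}\le1/m.$$

Because $M<m$, some choice satisfies all the moving inequalities. By (11), it gives a point of $P(\lambda)$ with norm $\rho$.

*Condition (ii).* Let $\lambda$ have the form (5), and suppose that every $w_j$ lies in $P(\lambda)$. Then every $w_j$ lies in $S\cap Q$, so $\lambda$ has at most $kt\le gM/(8d)$ nonzero components. For a subfamily $\mathcal F$ of its support, the right side of (13) is at least $(2d/g)|\mathcal F|$, since also $g\ge2d$. Taking an empty maximum to be zero, we obtain

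$$\sum_{i=1}^M\max_{J\sim i}\lambda_J=\int_0^1\Big|\bigcup_{J:\,\lambda_J>\xi}\Gamma(J)\Big|\,\mathrm d\xi\ \ge\ \frac{2d}{g}\sum_J\lambda_J=\frac{2d}{g}.$$

On the other hand, $\sum_i\ell_i\le1+d\le2d$. Hence there are $i$ and $J\sim i$ with $g\lambda_J\ge\ell_i>0$, and consequently $b_i\ge\chi_J$. Since $\lambda_J>0$, we have $J=J_\xi(w_j)$ for some $j$ and some $\xi\in[\eta,2\eta]$. By (12), this $w_j$ has $b_i'z\ge\delta L$, contrary to $w_j\in P(\lambda)$.

Lemma 4.1 now shows that both counts exceed $k$. $\diamondsuit$

The one-point class in Lemma 4.1 is not essential. In each construction, all the points $u$ used for (i) satisfy $v'u=1$ for one fixed vector $v$. Adding copies of $v$ to $\mathcal A$ cannot decrease $h_D$. It leaves $h_D(u)$ unchanged, because the optimal $\gamma$ for $u$ is below 1. The same lower bounds therefore hold for two classes of $m-1$ points each.

## 5 Summary & Conclusion

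For $m\ge4n$, no convex scheme can reduce the $2n$ planes of the 1-norm formulation in [13] while keeping a ratio below 2. Every deterministic algorithm with such a ratio has at least $2n$ limit normals at some data set. For every other $p$-norm and $n\ll m\le2^{o(n)}$, sufficiently high accuracy requires $(1+o(1))mn$ planes, essentially one for each real number in the data. Under the size conditions of Theorem 4.3, any constant ratio requires the same number up to a factor $O(\log^4m)$.

These results separate $p=1$ from $p>1$ unconditionally, but they are not lower bounds on running time. Two questions remain open. We do not know whether a logarithmic saving is actually possible at large constant ratios. We also have not determined how the counts decrease when the ratio grows as a power of $n$.
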